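# Gradient Descent Is Optimal among Efficient Masters for Subquadratic On-Line Regression, if Noisy Sparse Parities Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line regression with a nonlinear transfer function, where the loss need not be convex in the weights. Suppose that the loss is continuous in the linear activation and grows at most like its $p$th power, for some $p<2$. For distance-like losses, and for every loss with finitely many outcomes, we determine the best competitive ratio of any algorithm whose running time and convergence time are polynomial in the dimension and in the norm bounds. This ratio is achieved by Gradient Descent on the convex envelope of the loss. In particular, a distance-like loss admits vanishing average regret in this sense exactly when it is convex in the activation. The lower bound assumes that random noisy sparse parities are pseudorandom, and it places no restriction on the form of the predictions. For statistical query learners it needs no assumption. The characterization fails at $p=2$. Our main tool is a factorization of the parity of $n$ bits into two Boolean functions, each close in $L_p$ to a polynomial whose degree is an arbitrarily small fraction of $n$.

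## 1. INTRODUCTION

In on-line regression a master predictor repeatedly sees an instance $x_t$, makes a prediction, and is charged a loss that depends on an outcome $y_t$. Its cumulative loss is compared with that of a reference predictor $\phi(w\cdot x_t)$, where $\phi$ is a fixed transfer function and the weights $w$ are chosen in hindsight. Helmbold, Kivinen, and Warmuth [15] bounded the difference when the loss $L$ "matches" $\phi$. Cesa-Bianchi [7] extended the analysis of gradient-based masters to other pairs $(L,\phi)$. His first requirement, condition (16) of [7], is that
$$\ell(y,z)=L(y,\phi(z))$$
be convex in $z$.

Many natural pairs violate this requirement. The cumulative loss may then have exponentially many local minima [4], and minimizing it may be NP-hard [19]. Neither fact limits a master that is free to predict in some other way, for instance with a kernel machine or a large network. We ask how well an arbitrary efficient master can do.

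We answer this question when $\ell(y,z)=O(1+|z|^p)$ for some $p<2$, under a standard hypothesis on noisy parities stated in Section 2. As in the bounds of [7], an efficient master may depend only polynomially on the norms of the weights and of the instances. Let $\breve\ell(y,\cdot)$ be the convex envelope of $\ell(y,\cdot)$. For distance-like losses, the best attainable ratio between the loss of the master and that of the reference predictor is
$$c^*=\inf\{c\ge0:\ \ell(y,z)\le c\,\breve\ell(y,z)\ \text{ for all } y,z\}.\tag{1}$$
Gradient Descent on $\breve\ell$ attains this ratio, and it chooses its weights before seeing the instance. Thus, in this range, the convexity condition of [7] is necessary for ratio 1, and the restriction to linear masters costs nothing in the ratio. For finitely many outcomes we find the whole trade-off between multiplicative and additive error. Both results allow transfer functions of any fixed number of linear activations, as in [16].

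Earlier positive results give constant ratios for well-behaved increasing transfer functions [13, 14]. Kernel methods give ratio 1 at a cost exponential in the norm of the weights [18]. On the negative side, Ben-David et al. [5] and Daniely et al. [9] proved sharp or nearly sharp limits for classification, but only for particular families of convex methods. Lower bounds for unrestricted learners are due to Daniely [8] and Tiegel [20] for halfspaces, and to Diakonikolas et al. [10] for transfer functions that flatten out, such as the logistic function and the rectifier. These works exclude every constant ratio, and they exploit the fact that a huge activation can have a bounded loss. We know of no earlier result identifying a finite ratio larger than 1 as optimal for unrestricted efficient learners in this problem.

Like Daniely [8], we encode a random parity equation by the coefficients of a low-degree polynomial in the hidden assignment. A polynomial that imitates parity on most inputs is enormous on the others, which an unbounded loss does not forgive. This is unavoidable, since parity is orthogonal to all polynomials of lower degree. We show that parity is nevertheless a product $AB$ of two Boolean functions that can each be approximated in $L_p$ with very low degree. The difference $(A-B)/2$ is zero or a fair sign according to the parity. It lets the environment steer the activation along a martingale of its choice, without the master noticing. Martingales produce exactly the convex envelope.

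Section 3 contains the upper bound and Section 4 the lower bound. Section 5 combines them and treats the absolute and Hellinger losses. Section 6 gives the statistical query bound and shows that the condition $p<2$ cannot be dropped.

## 2. THE PREDICTION GAME

Fix a set $Y$ of outcomes, a set $\mathcal P$ of predictions, a loss function $L:Y\times\mathcal P\to[0,\infty)$, and a transfer function $\phi:\mathbb R^k\to\mathcal P$. The setting of [7] has $k=1$. In trial $t=1,\dots,T$ the master receives $x_t\in\mathbb R^N$, predicts $\hat y_t\in\mathcal P$, and then learns $y_t$. A reference predictor is a $k\times N$ matrix $W$. With $\ell(y,z)=L(y,\phi(z))$, the cumulative losses of a master $\mathcal M$ and of $W$ are
$$L^T(\mathcal M)=\sum_t L(y_t,\hat y_t),\qquad L^T(W)=\sum_t\ell(y_t,Wx_t).$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random variable $X$.

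We call $\ell$ *subquadratic* if there is a $p\in[1,2)$ such that each $\ell(y,\cdot)$ is continuous and satisfies
$$\ell(y,z)\le Z(y)(1+\|z\|^p)\tag{2}$$
for some finite $Z(y)$. The *convex envelope* is
$$\breve\ell(y,\mu)=\inf\Big\{\sum_i\lambda_i\ell(y,z_i):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=\mu\Big\},$$
where the sums are finite. It is convex in $\mu$, and $0\le\breve\ell\le\ell$. We assume that $L$, $\phi$, $\breve\ell$, and a subgradient of $\breve\ell$ can be evaluated in polynomial time, and we ignore rounding in these evaluations.

For $c,b\ge0$, the pair $(c,b)$ is *attainable* if for every $\varepsilon>0$ there are a randomized master $\mathcal M$ and a polynomial $P$ with the following property. Given $N,U,R,Z$ and $T\ge P(N,U,R,Z)$, the master runs in time polynomial in these numbers and in the length of its input, and
$$\mathbb E\,L^T(\mathcal M)\le c\,L^T(W)+(b+\varepsilon)T\tag{3}$$
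for every $\|W\|\le U$ and every trial sequence with $\|x_t\|\le R$ and $Z(y_t)\le Z$. The *ratio* $c$ is attainable if $(c,0)$ is. The degrees of both polynomials may depend arbitrarily on $\varepsilon$.

We now state the hardness assumption. An *equation of arity $n$* on $V$ variables is a pair $(I,\tau)$, where $I$ is a uniformly random $n$-element subset of $\{1,\dots,V\}$ and $\tau=\pm1$. In a *random* system the right-hand sides $\tau$ are independent fair signs. In a *planted* system a secret $s\in\{\pm1\}^V$ is drawn uniformly, and each right-hand side is $s_I=\prod_{i\in I}s_i$, negated independently with probability $\nu$.

**Parity Hypothesis.** *There are $\nu\in(0,1/2)$ and $\gamma>0$ such that, for every sufficiently large fixed $n$, circuits of size polynomial in $V$ distinguish planted from random systems of $\lfloor V^{\gamma n}\rfloor$ equations only with advantage $o(1)$ as $V\to\infty$.*

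This is a form of the noisy XOR, or sparse LPN, assumption, which goes back to [1, 3, 11]. The known polynomial-time attacks need about $V^{n/2}$ equations, and there are corresponding lower bounds for statistical and semidefinite algorithms [12, 17].

## 3. THE UPPER BOUND

The master GD starts from $\hat W_1=0$. In trial $t$ it computes $\hat\mu_t=\hat W_tx_t$. After seeing $y_t$ it takes a subgradient $g_t$ of $\breve\ell(y_t,\cdot)$ at $\hat\mu_t$, and lets $\hat W_{t+1}$ be the projection of $\hat W_t-\eta g_tx_t^\top$ onto the ball of radius $U$. The following bound is the usual one [7, 21].

**Theorem 1.** *Let $\ell$ be subquadratic, let $\|x_t\|\le R$ and $Z(y_t)\le Z$ for all $t$, and put $\Gamma=Z(1+(1+UR)^p)$. If $\eta=U/(R\Gamma\sqrt T)$, then for all $\|W\|\le U$,*
$$\sum_t\breve\ell(y_t,\hat\mu_t)\le L^T(W)+R\Gamma U\sqrt T.$$

*Proof.* The subgradient inequality, applied at distance 1 from $\hat\mu_t$ in the direction of $g_t$, gives $\|g_t\|\le\Gamma$. Projection does not increase the distance to $W$, so
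$$\breve\ell(y_t,\hat\mu_t)-\breve\ell(y_t,Wx_t)\le g_t\cdot(\hat W_t-W)x_t\le\frac{\|\hat W_t-W\|^2-\|\hat W_{t+1}-W\|^2}{2\eta}+\frac{\eta R^2\Gamma^2}{2}.$$
Sum over $t$ and use $\breve\ell\le\ell$. ∎

## 4. THE LOWER BOUND

Throughout this section $p\in[1,2)$ and $\nu\in(0,1/2)$ are fixed. We write $\chi(u)=u_1\cdots u_n$ for the parity of $u\in\{\pm1\}^n$. Norms on the cube refer to the uniform distribution unless another is specified.

**Fact 2.** *Let $(X_i,\tilde X_i)$, $1\le i\le m$, be independent pairs with $|X_i|\le1$ and $\|\tilde X_i-X_i\|_p\le\delta$. Then*
$$\Big\|\prod_i\tilde X_i-\prod_iX_i\Big\|_p\le(1+\delta)^m-1.$$

This follows by expanding the product of the terms $X_i+(\tilde X_i-X_i)$, since the norm is multiplicative over independent factors.

### 4.1. Splitting Parity

A *$(\kappa,\delta)$-splitting* on $n$ bits consists of two functions $A,B:\{\pm1\}^n\to\{\pm1\}$ and two real multilinear polynomials $f,g$ of degree at most $\kappa n$, such that
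$$AB=\chi,\qquad \mathbb EA=\mathbb EB=0,\qquad \|f-A\|_p\le\delta,\qquad\|g-B\|_p\le\delta.$$
Since $\mathbb E[AB]=0$ as well, $A$ and $B$ are independent fair signs. We say that $\kappa$ is *feasible* if for every $\delta>0$ there is a $(\kappa,\delta)$-splitting on some number of bits.

Dividing the bits into two halves shows that $1/2$ is feasible. The next lemma improves on this slightly. It is the only step that uses $p<2$.

**Lemma 3.** *Some $\kappa<1/2$ is feasible.*

*Proof.* See Appendix A. ∎

Any improvement can be amplified.

**Lemma 4.** *If $\kappa<1/2$ is feasible, then so is $3\kappa^2-2\kappa^3$.*

*Proof.* Take a $(\kappa,\delta_1)$-splitting $(A,B,f,g)$ on $K$ bits. Then take a $(\kappa,\delta_2)$-splitting $(\alpha,\beta,\tilde\alpha,\tilde\beta)$ on $n$ bits, where $\delta_2$ may depend on the first splitting. Arrange $K^2$ disjoint blocks of $n$ bits in a square. Let $\alpha_{ij}$, $\beta_{ij}$, and $\chi_{ij}=\alpha_{ij}\beta_{ij}$ be the values on block $(i,j)$. Multiply the $\alpha$'s along the rows and the $\beta$'s along the columns:
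$$r_i=\prod_j\alpha_{ij},\qquad c_j=\prod_i\beta_{ij}.$$
All the $\alpha_{ij}$ and $\beta_{ij}$ are independent fair signs. Hence $r$ and $c$ are independent and uniform on $\{\pm1\}^K$. Define
$$A'=A(r)A(c),\qquad B'=B(r)B(c).$$
These functions have mean zero, and $A'B'=\chi(r)\chi(c)$ is the parity of all $K^2n$ bits.

We approximate $A'$; the argument for $B'$ is the same. By Fact 2,
$$\|f(r)f(c)-A'\|_p\le(1+\delta_1)^2-1.\tag{4}$$
The function $f(r)f(c)$ is a linear combination of terms $\prod_{i\in S}r_i\prod_{j\in S'}c_j$, where $|S|=\sigma K$, $|S'|=\sigma'K$, and $\sigma,\sigma'\le\kappa$. Such a term equals
$$\prod_{i\in S,\,j\notin S'}\alpha_{ij}\ \prod_{i\notin S,\,j\in S'}\beta_{ij}\ \prod_{i\in S,\,j\in S'}\chi_{ij}.\tag{5}$$
In (5), replace $\alpha$ by $\tilde\alpha$ and $\beta$ by $\tilde\beta$, and keep each $\chi_{ij}$ as a monomial of degree $n$. No block occurs twice, so Fact 2 bounds the error in this term by $(1+\delta_2)^{K^2}-1$. The number of terms and their coefficients depend only on the first splitting. Choosing first $\delta_1$ and then $\delta_2$ therefore makes both (4) and the total replacement error as small as we wish.

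The degree of the new term, divided by $K^2n$, is at most
$$\kappa\sigma(1-\sigma')+\kappa(1-\sigma)\sigma'+\sigma\sigma'=\kappa(\sigma+\sigma')+(1-2\kappa)\sigma\sigma'\le3\kappa^2-2\kappa^3.\qquad∎$$

**Theorem 5.** *For every $p\in[1,2)$, every $\kappa>0$ is feasible.*

*Proof.* We have $\kappa-(3\kappa^2-2\kappa^3)=\kappa(1-\kappa)(1-2\kappa)$. So the iterates of $\kappa\mapsto3\kappa^2-2\kappa^3$ decrease to 0 from any starting point in $(0,1/2)$. Apply Lemmas 3 and 4, and note that any number above a feasible one is feasible. ∎

By a small perturbation we may take $f$ and $g$ to have rational coefficients. If $\delta<1$ then $f$ is not constant, so $n\ge1/\kappa$.

### 4.2. Steering the Activation

To *draw a block with control $\xi=\pm1$* is to draw $u\in\{\pm1\}^n$ as follows. Its parity is $\xi$ with probability $1-\nu$ and $-\xi$ otherwise, and $u$ is uniform given its parity. A *strategy* draws a fixed number of blocks in order, choosing each control as a function of the earlier blocks.

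**Lemma 6.** *For all $\kappa,\delta>0$ there are an $n\ge1/\kappa$, a rational polynomial $Q$ of degree at most $\kappa n$ in finitely many blocks of $n$ bits, and two strategies,* off *and* on, *with the following properties. Under* off, *$\|Q\|_p\le\delta$. Under* on, *$\|Q-G\|_p\le\delta$, where $G$ is a fair sign determined by the blocks.*

*Proof.* Let $m$ be a large integer and $M=\lceil m(1-\nu)^{-m}\rceil$. We use $M$ groups of $m$ blocks each. Take a $(\kappa/m,\delta')$-splitting $(A,B,f,g)$, and let $F_i$ be the product of $(A-B)/2$ over the blocks of group $i$. Call a group *live* if all its blocks have parity $-1$. Then $F_i$ is the product of the values of $A$ if group $i$ is live, and is zero otherwise.

The strategy *off* always uses control $+1$. The strategy *on* uses control $-1$ until a live group has been completed, and $+1$ afterwards. Let $G$ be the product of the values of $A$ over the first live group, or over the first group if none is live.

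Both strategies look only at parities, and $A$ is independent of $\chi$ on a uniform block. Hence, given all the parities, the values of $A$ are independent fair signs. In particular, $G$ is a fair sign. A group is live with probability $\nu^m$ under control $+1$, and with probability $(1-\nu)^m$ under control $-1$. Writing $F=\sum_iF_i$, we obtain
$$\mathbb E_{\rm off}F^2=M\nu^m,\qquad \mathbb E_{\rm on}(F-G)^2\le\big(1-(1-\nu)^m\big)^M+M\nu^m\le e^{-m}+M\nu^m.$$
Since $\nu<1/2$, both bounds tend to 0 as $m\to\infty$. Fix $m$ so that they are at most $\delta^2/4$.

Define $Q$ in the same way as $F$, with $f-g$ in place of $A-B$. Its degree is at most $\kappa n$. Under the uniform distribution, Fact 2 gives $\|Q-F\|_p\le M((1+\delta')^m-1)$. Under any strategy the blocks have density at most $2^{mM}$ with respect to the uniform distribution. As $m$ and $M$ do not depend on $\delta'$, a small enough $\delta'$ gives $\|Q-F\|_p\le\delta/2$ under both strategies. ∎

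We call $Q$ a *switch*. A sequence of switches simulates a random walk in which each step may be skipped. The next lemma, a form of the classical martingale description of convex envelopes, says that such walks suffice.

**Lemma 7.** *Let $\ell$ be subquadratic, $Y_0\subseteq Y$ finite, $\mu\in\mathbb R^k$, and $\varepsilon>0$. There are rational vectors $v_1,\dots,v_r$ such that, for each $y\in Y_0$, there is a walk of the following kind. It starts at $\mu$. At step $j$, depending on its current position, it either stays or moves by $\pm v_j$ with a fresh fair sign. Its endpoint $z$ satisfies $\mathbb E\,\ell(y,z)\le\breve\ell(y,\mu)+\varepsilon$.*

*Proof.* See Appendix B. ∎

### 4.3. Hard Trial Sequences

**Theorem 8.** *Let $\ell$ be subquadratic. Let $q$ be a finitely supported distribution on $Y$, let $\mu\in\mathbb R^k$ and $\varepsilon>0$, and let $C$ be a positive integer. Then there is a constant $R$ and, for infinitely many $N$, there are a distribution $\mathcal D_0$ of examples $(x,y)$ and a random pair $(W,\mathcal D)$, consisting of a $k\times N$ matrix and a distribution of examples, with the following properties.*

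*(a) Under $\mathcal D_0$ the outcome has law $q$ and is independent of the instance.*

*(b) For every value of $(W,\mathcal D)$ we have $\|W\|\le\sqrt N$. Under $\mathcal D$ the outcome has law $q$, the instance satisfies $\|x\|\le R$, and*
$$\mathbb E_{\mathcal D}\,\ell(y,Wx)\le\mathbb E_{y\sim q}\,\breve\ell(y,\mu)+\varepsilon.$$

*(c) For each function $\psi$ with values in $[-1,1]$, the probability that $|\mathbb E_{\mathcal D}\psi-\mathbb E_{\mathcal D_0}\psi|>N^{-C}$ is $o(N^{-C})$, uniformly in $\psi$.*

*(d) If the Parity Hypothesis holds, then polynomial-size circuits distinguish $N^C$ independent examples from $\mathcal D$ and $N^C$ independent examples from $\mathcal D_0$ only with advantage $o(1)$.*

*Proof.* Take $\nu$ and $\gamma$ from the hypothesis; if it is not assumed, take $\nu=\gamma=1/4$. Fix $\kappa<\min\{\gamma,1/3\}/C$, small enough that the hypothesis, if assumed, covers all $n\ge1/\kappa$.

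*The activation.* Apply Lemma 7 to the support of $q$, with $\varepsilon/3$ in place of $\varepsilon$. The walks have finitely many possible endpoints $z$. By continuity and (2), there is a constant $C_1$ such that
$$\ell(y,z')\le\ell(y,z)+\varepsilon/3+C_1\|z'-z\|^p\tag{6}$$
for all these $z$, all $y$ in the support of $q$, and all $z'\in\mathbb R^k$.

Take copies $Q_1,\dots,Q_r$ of the switch of Lemma 6 on disjoint blocks, and a rational $\tilde\mu$ within distance $\delta$ of $\mu$. Put
$$\tilde z=\tilde\mu+\sum_jv_jQ_j.$$
This is a vector of $k$ polynomials of degree at most $\kappa n$ in some number $J$ of blocks. It does not depend on $y$.

Given $y$, draw the blocks by following the walk for $y$. When the walk stays at step $j$, run switch $j$ *off*. When it moves, run the switch *on* and use its sign $G$ for the move. Then $\|\tilde z-z\|_p\le\delta(1+\sum_j\|v_j\|)$. By (6), we can fix $\delta$ so that
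$$\mathbb E\,\ell(y,\tilde z)\le\breve\ell(y,\mu)+\varepsilon.\tag{7}$$
From now on $n$, $J$, and the polynomials $\tilde z$ are fixed, and $V\to\infty$.

*The examples.* Draw independent uniform secrets $s^1,\dots,s^J\in\{\pm1\}^V$. They determine $\mathcal D$ as follows. Draw $y\sim q$, and for $j=1,\dots,J$ perform these steps.

1. Compute the control $\xi$ for block $j$ from $y$ and the earlier blocks.
2. Draw a planted equation $(I,\tau)$ for the secret $s^j$, where $I=\{i_1<\dots<i_n\}$.
3. Draw $\sigma\in\{\pm1\}^n$ uniformly subject to $\chi(\sigma)=\xi\tau$.
4. Let block $j$ be $(\sigma_1s^j_{i_1},\dots,\sigma_ns^j_{i_n})$.

The block has parity $\xi\tau s^j_I$ and is otherwise uniform. So, whatever the secrets are, it is drawn with control $\xi$.

Call the $J$ pairs $(I,\sigma)$ the *public data*. Given the public data, each coordinate of $\tilde z$ is a multilinear polynomial of degree at most $\kappa n$ in the $JV$ secret bits. Let $x$ be the concatenation of the $k$ coefficient vectors. Let $W$ be block diagonal, with each block listing the values of all the monomials at the secrets. Then $Wx=\tilde z$ and
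$$V\le N\le k(JV+1)^{\kappa n},\qquad\|W\|=\sqrt N.\tag{8}$$
The instance $x$ is computable in polynomial time from the public data. Its norm is at most the sum $R$ of the absolute values of the coefficients of $\tilde z$. Together with (7), this proves (b).

*Hiding the outcome.* For $0\le j\le J$, define $\mathcal D_j$ by generating the first $j$ blocks as above and giving the others independent uniform public data. Then $\mathcal D_J=\mathcal D$, and $\mathcal D_0$ satisfies (a).

Consider a procedure that knows $s^1,\dots,s^{j-1}$ and receives one equation $(I,\tau)$. It draws $y$ and the first $j-1$ blocks, performs steps 1 and 3 for block $j$ using the equation received, and draws the remaining public data uniformly. It never needs $s^j$. If the equation is planted with secret $s^j$, the resulting example has law $\mathcal D_j$. If the equation is random, then $\sigma$ is uniform whatever $\xi$ is, and the example has law $\mathcal D_{j-1}$.

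By (8), $N^C\le V^{\gamma n}$ for large $V$. Applying the procedure to $N^C$ equations shows that, under the hypothesis, samples from $\mathcal D_j$ and $\mathcal D_{j-1}$ can be distinguished only with advantage $o(1)$. The procedure's own random choices can be fixed in the circuit by averaging. Since $J$ is constant, (d) follows.

For (c), fix $s^1,\dots,s^{j-1}$ and let $\psi_j(I,\tau)$ be the expected value of $\psi$ on the output of the procedure. Then
$$\mathbb E_{\mathcal D_j}\psi-\mathbb E_{\mathcal D_{j-1}}\psi=(1-2\nu)\,\mathbb E_I\Big[s^j_I\,\frac{\psi_j(I,1)-\psi_j(I,-1)}2\Big].$$
The functions $s^j\mapsto s^j_I$ are orthonormal, so this difference has second moment at most $\binom Vn^{-1}$. By the triangle and Markov inequalities, the probability in (c) is at most $J^2N^{2C}\binom Vn^{-1}$. This is $o(N^{-C})$ by (8), because $3C\kappa<1$. ∎

Let $L^*(q)=\inf_{a\in\mathcal P}\mathbb E_{y\sim q}L(y,a)$ be the loss of the best prediction that ignores the instance. If $q$ has finite support and $\Lambda\ge L^*(q)/\min_{q(y)>0}q(y)$, then
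$$\mathbb E_{y\sim q}\min\{L(y,a),\Lambda\}\ge L^*(q)\quad\text{for all }a\in\mathcal P.\tag{9}$$
Indeed, either no term is truncated, or a single truncated term already contributes $L^*(q)$.

**Corollary 9.** *Assume the Parity Hypothesis and let $\ell$ be subquadratic. If $(c,b)$ is attainable, then*
$$L^*(q)\le c\,\mathbb E_{y\sim q}\breve\ell(y,\mu)+b\tag{10}$$
*for every finitely supported $q$ and every $\mu\in\mathbb R^k$.*

*Proof.* Fix $\varepsilon>0$, and take a master and a polynomial $P$ as in (3). Apply Theorem 8 with $C>\deg P$, and run the master for $T=N^C$ trials with $U=\lceil\sqrt N\,\rceil$. As $R$ and $Z$ are constants, (3) applies for large $N$. By (b), the master's expected loss per trial on examples from $\mathcal D$ is at most
$$c\big(\mathbb E_q\breve\ell(y,\mu)+\varepsilon\big)+b+\varepsilon.\tag{11}$$
On examples from $\mathcal D_0$, each $y_t$ is independent of $\hat y_t$. So, for a positive $\Lambda$ as in (9), the expected truncated loss per trial is at least $L^*(q)$.

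A polynomial-size circuit can run the master and accept with probability equal to the average truncated loss divided by $\Lambda$. By (d), $L^*(q)$ is at most (11) plus $o(1)$. Let $N\to\infty$, and then let $\varepsilon\to0$. ∎

## 5. NONLINEAR REGRESSION

We call a loss *distance-like* if $\mathcal P\subseteq Y$, $L(a,a)=0$ for all $a\in\mathcal P$, and
$$L(a,a_j)\to0\quad\text{implies}\quad\liminf_jL(y,a_j)\ge L(y,a)\ \text{ for all }y.$$
The losses $|y-a|^p$, the Hellinger loss, and the entropic loss with $\mathcal P=(0,1)$ all have this property.

**Theorem 10.** *Assume the Parity Hypothesis. Let $L$ be distance-like, let $\ell$ be subquadratic, and let $c^*\in[0,\infty]$ be given by (1). Then a ratio $c$ is attainable if and only if $c\ge c^*$. When $c^*$ is finite, GD with predictions $\phi(\hat\mu_t)$ satisfies*
$$L^T({\rm GD})\le c^*\big(L^T(W)+R\Gamma U\sqrt T\big).$$
*In particular, ratio 1 is attainable if and only if $\ell(y,\cdot)$ is convex for every $y$.*

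*Proof.* The bound follows from Theorem 1 and $\ell\le c^*\breve\ell$.

Conversely, suppose that $c$ is attainable. Fix $y$ and $\mu$, and put $a=\phi(\mu)$, so that $\breve\ell(a,\mu)=0$. Let $q$ give probability $1/j$ to $y$ and the remaining probability to $a$. By (10), there are predictions $a_j$ with
$$\Big(1-\frac1j\Big)L(a,a_j)+\frac1jL(y,a_j)\le\frac cj\,\breve\ell(y,\mu)+\frac1{j^2}.$$
Hence $L(a,a_j)\to0$ and $\limsup_jL(y,a_j)\le c\,\breve\ell(y,\mu)$. Since $L$ is distance-like, $\ell(y,\mu)=L(y,a)\le c\,\breve\ell(y,\mu)$. So $c\ge c^*$. ∎

With finitely many outcomes, $\phi(\hat\mu_t)$ need not be the best use of $\hat\mu_t$. The right prediction can be read from a table.

**Theorem 11.** *Assume the Parity Hypothesis. Let $Y$ be finite and let $\ell$ be subquadratic. Then $(c,b)$ is attainable if and only if (10) holds for all $q$ and $\mu$. In that case it is attained by GD with a randomized prediction that depends only on $\hat\mu_t$.*

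*Proof.* Necessity is Corollary 9. For sufficiency, fix $\varepsilon>0$. For each $\mu$ there is a finitely supported distribution $\pi$ on $\mathcal P$ with
$$\mathbb E_{a\sim\pi}L(y,a)<c\,\breve\ell(y,\mu)+b+\varepsilon\quad\text{for all }y.$$
Otherwise a hyperplane would separate the convex hull of the vectors $L(\cdot,a)$ from the open orthant defined by these inequalities. Its normalized normal would be a distribution $q$ violating (10).

Round the loss vectors of these distributions $\pi$ up to multiples of $\varepsilon$. By Dickson's lemma, every subset of $\mathbb N^Y$ has finitely many minimal elements. So a finite table of distributions serves all $\mu$, with $2\varepsilon$ in place of $\varepsilon$. In trial $t$, predict from an entry that serves $\hat\mu_t$. By Theorem 1, the expected cumulative loss is at most
$$c\,L^T(W)+cR\Gamma U\sqrt T+(b+2\varepsilon)T.\qquad∎$$

### 5.1. Absolute Loss Bounds

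**Corollary 12.** *Assume the Parity Hypothesis. Let $Y=\mathcal P=\mathbb R$, let $L(y,a)=|y-a|$, and let $\phi(z)=\max\{z,\lambda z\}$ with $0<\lambda\le1$. The least attainable ratio is $1/\lambda$.*

*Proof.* With $z_y=\phi^{-1}(y)$ we have $\lambda|z-z_y|\le\ell(y,z)\le|z-z_y|$. The lower bound is convex, so $c^*\le1/\lambda$.

Now mix the points $1$ and $-M$ with weights $M/(M+1)$ and $1/(M+1)$. This gives $\breve\ell(1,0)\le(1+\lambda M)/(M+1)$, which tends to $\lambda$. Since $\ell(1,0)=1$, we get $c^*\ge1/\lambda$. Apply Theorem 10. ∎

### 5.2. Hellinger Loss Bounds

Let $\phi$ be the logistic function and let
$$H(y,a)=(\sqrt y-\sqrt a)^2+(\sqrt{1-y}-\sqrt{1-a})^2.$$
Lemma 11 of [7] asserts that $H(y,\phi(z))$ has a nonnegative second derivative in $z$, and regression bounds are deduced from it. The assertion is incorrect, because the chain rule in its proof has $\phi'$ in place of $(\phi')^2$. With $s=1-\phi(z)$, the second derivative of $H(0,\phi(z))$ is $-\sqrt s\,(1-s)(1-3s)/2$, which is negative for $z>\ln2$.

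Our lower bound shows that no other efficient master can recover those bounds. This case, having a bounded loss, is close to the known results of [8, 10].

**Corollary 13.** *Assume the Parity Hypothesis. For the Hellinger loss with the logistic transfer function and outcomes in $\{0,1\}$, the pair $(c,b)$ is attainable if and only if $b\ge2-\sqrt2$.*

*Proof.* The constant prediction $1/2$ has loss $2-\sqrt2$ in every trial. Conversely, $\breve\ell(y,\cdot)$ is bounded and convex on $\mathbb R$. It is therefore constant, and equal to $\inf_z\ell(y,z)=0$. For the uniform $q$ we have $L^*(q)=2-\sqrt2$. Apply Corollary 9. ∎

## 6. EXTENSIONS

The hard sequences of Theorem 8 consist of independent examples, so the construction also applies to batch learning. There we can dispense with the hypothesis for a broad class of algorithms. A *statistical query learner* with tolerance $\theta$ accesses $\mathcal D$ only by submitting functions $\psi$ with values in $[-1,1]$. An oracle answers each with some number within $\theta$ of $\mathbb E_{\mathcal D}\psi$. The learner's running time is unlimited, and it may output any map from instances to predictions.

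**Theorem 14.** *In the setting of Theorem 8, and without the Parity Hypothesis, consider a statistical query learner making at most $N^C$ queries of tolerance $N^{-C}$. There is an oracle for which, with probability $1-o(1)$, its output has expected loss at least $L^*(q)-o(1)$ under $\mathcal D$, while the reference predictor $W$ has expected loss at most $\mathbb E_q\breve\ell(y,\mu)+\varepsilon$.*

*Proof.* Fix the learner's coins. Let $h$ be its output when every query is answered by its expectation under $\mathcal D_0$. Add one more query, $\min\{L(y,h(x)),\Lambda\}/\Lambda$, with $\Lambda>0$ as in (9). By Theorem 8(c) and a union bound, all these answers are valid for $\mathcal D$ with probability $1-o(1)$. In that event the oracle may give them, and the claim follows from (9) and Theorem 8(a, b). ∎

Finally, the exponent 2 is a true boundary. If $AB=\chi$, the Fourier coefficient of $B$ at a set is that of $A$ at its complement. So no $\kappa<1/2$ is feasible in $L_2$. The characterization itself also fails there, as the lifting used in phase retrieval [6] shows.

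**Theorem 15.** *Let $Y=\{0,1\}$, $\mathcal P=[0,\infty)$, $\phi(z)=|z|$, and $L(y,a)=|y-a|^p$. For $1\le p<2$, no finite ratio is attainable under the Parity Hypothesis. For $p=2$, ratio 1 is attainable, although (10) fails for every pair $(c,0)$.*

*Proof.* For every $p\ge1$ we have $\breve\ell(0,0)=\breve\ell(1,0)=0$, while $L^*(q)=2^{-p}$ for the uniform $q$. So (10) fails when $b=0$, and Corollary 9 gives the first claim.

For $p=2$ and $0<\varepsilon<1$, define
$$a(v)=\sqrt{\max\{v,\varepsilon^2\}},\qquad h(y,v)=(y-a(v))^2+\frac{\max\{\varepsilon^2-v,0\}}{\varepsilon}.$$
The derivative of $h$ in $v$ is $-1/\varepsilon$ for $v<\varepsilon^2$ and $1-y/\sqrt v$ for $v>\varepsilon^2$. Thus $h(y,\cdot)$ is convex and $(1/\varepsilon)$-Lipschitz. Moreover, $h(y,v)\ge L(y,a(v))$ and $h(y,z^2)\le\ell(y,z)+3\varepsilon$.

Run Gradient Descent on $h$ with the instances $x_t\otimes x_t$, and predict $a(v)$ when its linear output is $v$. Compare it with the weights $w\otimes w$. The proof of Theorem 1 bounds the master's loss by $L^T(w)+3\varepsilon T+U^2R^2\sqrt T/\varepsilon$. ∎

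We do not determine the optimal ratio for general losses of quadratic growth, such as the square loss with the transfer function of Corollary 12.

## APPENDIX A: PROOF OF LEMMA 3

We approximate $i^s$, where $i=\sqrt{-1}$ and $s$ is the number of minus signs among $K$ bits. Approximations of symmetric functions near the middle Hamming weights appear in [2, 8]. Here the error must be controlled in the tails as well.

Fix an integer $M\ge4/(2-p)$. Choose $\theta>0$ so small that
$$\rho=\tfrac12\big(1-\sin\theta+M(1-\cos\theta)\big)<\tfrac12,$$
and choose $\rho<\rho'<\kappa<1/2$. Let $K$ be large and even, and let $s'$ count the minus signs among $MK$ auxiliary bits. Consider
$$\Psi=\exp\big(i(\pi/2-\theta)s-i\theta s'\big).$$
Each bit $u$ contributes to $\Psi$ a factor
$$e^{i\omega(1-u)/2}=e^{i\omega/2}\big(\cos(\omega/2)-iu\sin(\omega/2)\big),$$
where $\omega=\pi/2-\theta$ for the first $K$ bits and $\omega=-\theta$ for the others. The squared moduli of the Fourier coefficients of $\Psi$ therefore describe a random set that contains each bit independently with probability $\sin^2(\omega/2)$. The expected size of this set is $\rho K$.

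Let $\Psi_0$ be the part of $\Psi$ of degree at most $\rho'K$. Parseval's identity and Hoeffding's inequality give
$$\mathbb E|\Psi-\Psi_0|^2\le e^{-c_0K},\qquad c_0=2(\rho'-\rho)^2/(M+1).\tag{12}$$
The function $\Psi_0$ is symmetric within each of the two groups of bits. So it equals a polynomial $P(s,s')$ of total degree at most $\rho'K$.

We now eliminate the auxiliary bits. Put $h=(M+1)K/2$. For $0\le s\le K$, the value $s'=h-s$ lies in $[0,MK]$, and there $\Psi=e^{-i\theta h}i^s$. Define
$$P_0(s)=e^{i\theta h}P(s,h-s),\qquad E(s)=|i^s-P_0(s)|,$$
$$\pi(s)=2^{-K}\binom Ks,\qquad \pi'(s)=2^{-MK}\binom{MK}{h-s}.$$
Keeping one term of the expectation in (12) gives
$$\pi(s)\pi'(s)E(s)^2\le e^{-c_0K}.$$

Write $t=s-K/2$. Hoeffding's inequality gives $\pi(s)\le e^{-2t^2/K}$. For $\pi'$ we use the standard bound $2^{-m}\binom mj\ge e^{-mD}/(m+1)$, where $D$ is the Kullback–Leibler distance between coins of bias $j/m$ and $1/2$. Since $D\le4(j/m-1/2)^2$, we get
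$$\pi'(s)\ge\frac{e^{-4t^2/(MK)}}{MK+1}.$$
Therefore
$$\begin{aligned}\pi(s)E(s)^p&=\big(\pi(s)\pi'(s)E(s)^2\big)^{p/2}\,\pi(s)^{1-p/2}\,\pi'(s)^{-p/2}\\&\le e^{-c_0K/2}(MK+1)\exp\Big(-\frac{t^2}K\Big(2-p-\frac{2p}M\Big)\Big)\\&\le(MK+1)e^{-c_0K/2},\end{aligned}$$
where the last step uses the choice of $M$. Summing over the $K+1$ values of $s$ shows that $\|i^s-P_0(s)\|_p\to0$ as $K\to\infty$.

Finally, add two bits $u'$ and $u''$ to the original $K$, so that $n=K+2$. Put
$$A=(\operatorname{Re}i^s+\operatorname{Im}i^s)\,u',\qquad B=(\operatorname{Re}i^s-\operatorname{Im}i^s)\,u''.$$
These functions take the values $\pm1$ and have mean zero. Their product is $(-1)^su'u''=\chi$. Define $f$ and $g$ by the same formulas with $P_0(s)$ in place of $i^s$, reduced to multilinear form. Their degrees are at most $\rho'K+1$, which is at most $\kappa n$ for large $K$, and their errors tend to 0. ∎

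## APPENDIX B: PROOF OF LEMMA 7

Let $e_1,e_2,\dots$ be a sequence of vectors of $\mathbb Q^k$ in which every such vector occurs infinitely often. For a fixed $y$, put $f_0=\ell(y,\cdot)$ and
$$f_j(z)=\min\Big\{f_{j-1}(z),\ \frac{f_{j-1}(z+e_j)+f_{j-1}(z-e_j)}2\Big\}.$$
Consider the walk with steps $e_r,e_{r-1},\dots,e_1$ that moves at step $e_j$ exactly when the second term of this minimum is the smaller. Started at $\mu$, it has expected final loss $f_r(\mu)$.

The functions $f_j$ are nonnegative and decrease to a limit $f_\infty\le\ell(y,\cdot)$. Passing to the limit along the indices with $e_j=v$ gives
$$f_\infty(z)\le\frac{f_\infty(z+v)+f_\infty(z-v)}2\qquad\text{for all }v\in\mathbb Q^k.$$
So $f_\infty$ is midpoint convex on $\mu+\mathbb Q^k$. By Cauchy's induction, it satisfies Jensen's inequality there for all rational weights. Hence
$$f_\infty(\mu)\le\sum_i\lambda_i\,\ell(y,\mu+d_i)\tag{13}$$
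whenever the $\lambda_i$ are rational convex weights and the $d_i$ are rational vectors with $\sum_i\lambda_id_i=0$.

Any real family with $\sum_i\lambda_id_i=0$ is a limit of rational ones: approximate the weights and the vectors, and then subtract the weighted mean from each vector. By continuity of $\ell(y,\cdot)$, inequality (13) holds for real families too. Thus $f_\infty(\mu)\le\breve\ell(y,\mu)$.

Since $Y_0$ is finite, a single $r$ gives $f_r(\mu)\le\breve\ell(y,\mu)+\varepsilon$ for all $y\in Y_0$. Take $v_j=e_{r+1-j}$. ∎
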